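\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{thrs}{Theorem}

\newcommand\K{\mathbf{K}}
\newcommand\I{\mathbf{I}}
\newcommand\R{\mathbf{R}}
\newcommand\E{\mathbf{E}}
\newcommand\ch{\mathcal{H}}
\newcommand\F{\mathbb{F}}
\newcommand\Z{\mathbb{Z}}
\newcommand\cA{\mathcal{A}}
\newcommand\cM{\mathcal{M}}
\newcommand\cE{\mathcal{E}}
\newcommand\cW{\mathcal{W}}
\newcommand\NEXP{\mathsf{NEXP}}
\newcommand\NP{\mathsf{NP}}
\newcommand\SZK{\mathsf{SZK}}
\newcommand\Inf{\mathrm{Inf}}

\begin{document}

\title{The Approximation Threshold for the\\ Kolmogorov Complexity of Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well one can approximate the length of the shortest description of a function consistent with $n$ examples, for fixed $n\ge2$. On samples with little information about the halting sequence, Epstein's sum of conditional complexities is within a factor $n$, up to logarithmic terms. We prove that this factor is optimal in two senses. First, no smaller factor is achieved by any always-halting algorithm that makes polynomially many queries for Kolmogorov complexities, answered to logarithmic precision. Second, consider randomized polynomial-time many-one reductions, with exponentially small error, to approximation within a factor $\gamma$ and a polynomial additive term. The decidable languages that have such reductions are exactly $\NEXP$ when $1\le\gamma<n$, and exactly $\SZK$ when $\gamma\ge n$. The same construction shows that the cost of computation broadcast to $n$ users is $\NP$-hard to approximate within any constant factor below $n$.
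\end{abstract}

\section{Introduction}

In regression, a learner receives a sample $S=\{(x_i,y_i)\}_{i=1}^n$ of pairs of strings with distinct inputs $x_i$. It looks for a function that \emph{fits} the sample, meaning $f(x_i)=y_i$ for all $i$, and Occam's razor recommends the simplest one. Let $\R(S)$ be the least Kolmogorov complexity of a total computable function that fits $S$. Such a function computes each label from its input, so $\R(S)\ge\max_i\K(y_i|x_i)-O(1)$. Epstein \cite{Eps} proved the following upper bound, in which $\I(S;\ch)$ is the information that the halting sequence has about the sample.

\begin{thrs}[Epstein]
$\R(S)<^{\log}\sum_{i=1}^n\K(y_i|x_i)+\I(S;\ch)$.
\end{thrs}

So when $\I(S;\ch)$ is small, $\R(S)$ lies between the maximum and the sum of $n$ conditional complexities. These can differ by a factor of $n$, and one would like to know where in this range the truth lies. If partial functions are allowed, the maximum is the right answer for the samples $\{(x,y),(y,x)\}$ \cite{BGLVZ} and $\{(x,z),(y,z)\}$ \cite{Muc}. Shen and Vereshchagin \cite{ShV} asked for a formula for two arbitrary examples. Muchnik and Vereshchagin \cite{MV} showed that there is none in terms of the complexities of the four strings and their tuples.

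This leaves room for formulas that use other strings computed from the sample, such as sums, hash values or codewords. Our first theorem covers all of them. A \emph{test} is an algorithm that reads a sample, adaptively asks for values $\K(u|v)$ of its choice, and accepts or rejects. Its running time is unrestricted, but it must halt whatever answers it receives.

\begin{thrs}
Fix $n\ge2$ and a test that makes polynomially many queries. For all positive integers $k_1,\dots,k_n$ with sum $k$, the following holds with precision $O(\log k)$. There are a sample $S$ with $\K(y_i|x_i)=k_i$ and $\I(S;\ch)=0$, and answers to the queries that are correct to this precision, such that either $\R(S)=\max_ik_i$ and the test rejects, or $\R(S)=\sum_ik_i$ and the test accepts.
\end{thrs}

Thus the complexities of strings cannot even tell the two ends of the range apart. The full statement, Theorem~\ref{thr:test}, also covers growing $n$ and subexponentially many queries. With one-bit labels it gives a gap of $O(\log n)$ against $n-O(\log n)$.

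Our main theorem measures how much harder regression becomes below the factor $n$. Say that a language $L$ is \emph{$(n,\gamma)$-reducible to regression} if a probabilistic polynomial-time algorithm maps each string $\phi$ to a sample $S$ of $n$ examples such that, for all long enough $\phi$, with probability at least $1-2^{-|\phi|}$,
\[
\phi\in L\ \Rightarrow\ \R(S)\le k,\qquad\qquad \phi\notin L\ \Rightarrow\ \R(S)>\gamma k+|\phi|.
\]
Here $k=k(\phi)$ is a polynomially bounded natural number computable in polynomial time.

\begin{thrs}
Fix $n\ge2$ and $\gamma\ge1$. The decidable languages that are $(n,\gamma)$-reducible to regression are exactly $\NEXP$ if $\gamma<n$, and exactly $\SZK$ if $\gamma\ge n$.
\end{thrs}

Here $\NEXP$ is nondeterministic exponential time and $\SZK\subseteq\mathsf{AM}\cap\mathsf{coAM}$ is statistical zero knowledge. The theorem uses no unproved hypothesis. Saks and Santhanam \cite{SS} and Allender, Hirahara and Tirumala \cite{AHT} showed that reductions of this kind to the approximate complexity of a single string stay within $\SZK$. Regression stays there too at the accuracy of Epstein's bound. At any better factor it captures all of $\NEXP$, even with two examples. Hirahara \cite{Hir} proved $\NP$-hardness of approximating the shortest efficient program consistent with a sample (see also \cite{HN}), with a number of examples that grows with the instance.

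The problem has a counterpart in Shannon theory, called computation broadcast. A sender sees many independent copies of random variables $(X_i,Y_i)_{i=1}^n$. It broadcasts one message, from which user $i$, who knows the copies of $X_i$, must recover the copies of $Y_i$. The \emph{cost} is the infimum of the numbers of bits per copy that allow vanishing error. It lies between $\max_iH(Y_i|X_i)$ and $\sum_iH(Y_i|X_i)$ \cite{SW}. Sun and Jafar \cite{SJ} showed that for two users it is not determined by entropies, and left its general value open.

\begin{thrs}
For fixed $n\ge2$ and $1\le\gamma<n$, it is $\NP$-hard to approximate the cost of computation broadcast to $n$ users within a factor $\gamma$, given the table of the distribution.
\end{thrs}

The hardness proofs start from the 2-to-2 games theorem \cite{KMS17,DKKMS,BKS,KMS23} and the dictatorship test of \cite{KKMO,MNT}. These give a gap of only a constant number of bits, which Kolmogorov complexity cannot see. Amplifying it by the usual parallel repetition theorems would lose a constant factor in the exponent, and that factor is the quantity we want to determine. The main new step is Lemma~\ref{lmm:rep}, a repetition theorem for guessing labels that loses only a lower-order term. We also modify the dictatorship test so that a short list of functions fits nearly every sample.

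\section{Conventions}
\label{sec:conv}

Logarithms are binary, $|x|$ is the length of $x$, and $<^{\log}g$ means $\le g+O(\log(g+1))$. The conditional prefix complexity is $\K(x|y)$, and $\K(f)$ is the length of a shortest prefix-free program for $f$. At most $2^k$ functions have $\K(f)\le k$. The chain rule gives $\K(u|v)=\K(u,v)-\K(v)+O(\log\K(u,v))$. The halting sequence is $\ch$, and $\I(x;\ch)=\K(x)-\K(x|\ch)$. Shannon entropy is $H$. Norms are taken with respect to the underlying probability distribution, so $\|g\|_n=(\E|g|^n)^{1/n}$.

A \emph{sampler} is a probabilistic polynomial-time algorithm with input $\phi$. It names variables by strings, so there may be exponentially many of them. A \emph{two-stage sampler} draws a \emph{center} $w$, and can then draw any number of \emph{items} that are independent and identically distributed given $w$.

\begin{lmm}[PCP theorem; \cite{ALMSS}, {\cite[Theorems 11.5 and 11.8]{AB}}]
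\label{lmm:pcp}
For $L\in\NEXP$ there are $\eta>0$ and a sampler of 3-clauses with the following property. If $\phi\in L$, one assignment satisfies all the clauses. If $\phi\notin L$, every assignment falsifies the sampled clause with probability at least $\eta$. For $L\in\NP$ the sampler needs only $O(\log|\phi|)$ random bits.
\end{lmm}

\begin{lmm}[\cite{Raz}]
\label{lmm:raz}
If a two-player game has value at most $1-\eta$, its $r$-fold parallel repetition has value at most $c^r$. The constant $c<1$ depends only on $\eta>0$ and the number of possible answers.
\end{lmm}

Consider the linear maps from $X$ to $G$, where these are finite vector spaces over $\F_2$. An \emph{$r$-restriction} is a coset of a subspace $\{M: M(X_1)=0,\ M(X)\subseteq W\}$, where $X_1\le X$, $W\le G$ and $\dim X_1+\operatorname{codim}W\le r$.

\begin{lmm}[\cite{KMS23}, {\cite[Theorem 1.6]{EKL}}]
\label{lmm:exp}
For $\eta>0$ there are $r$ and $\alpha>0$, independent of $X$ and $G$, such that the following holds. If a nonempty set $Z$ of linear maps has density at most $\alpha$ in every $r$-restriction, then $\Pr[M+B\in Z]\le\eta$, where $M$ is uniform in $Z$ and $B$ is a uniform map of rank one.
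\end{lmm}

For $g\in\Z_q^\Lambda$, a \emph{$\rho$-copy} of $g$ keeps each coordinate independently with probability $\rho$ and otherwise redraws it uniformly. For $A:\Z_q^\Lambda\to[0,1]$, let $T_\rho A(g)$ be the mean of $A$ on a $\rho$-copy of $g$. The influence $\Inf_i^{\le d}(A)$ is the sum of the squared absolute values of the Fourier coefficients of $A$ that involve at most $d$ coordinates, one of them $i$. It is convex in $A$, is at most $1$, and sums over $i$ to at most $d$.

\begin{lmm}[{\cite[Lemma 3]{MNT}}]
\label{lmm:mnt}
For $n\ge2$ there is $C_n$ such that for all large $q$ there are $d$ and $\xi>0$, independent of $\Lambda$, with the following property. If $A:\Z_q^\Lambda\to[0,1]$ has mean $1/q$ and $\Inf_i^{\le d}(A)\le\xi$ for all $i$, and $0\le\rho\le((n-1)\log q)^{-1/2}$, then $\|T_\rho A\|_n^n\le C_nq^{-n}$.
\end{lmm}

The lemma is stated in \cite{MNT} for the largest $\rho$. Smaller values follow because each $T_\rho$ is a contraction and $T_{\rho\rho'}=T_\rho T_{\rho'}$.

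\begin{lmm}[\cite{SV,GV,GSV}]
\label{lmm:szk}
\textup{(a)} For $L\in\SZK$, one can compute from $\phi$ in polynomial time two sampling circuits whose outputs have statistical distance at least $1-2^{-2|\phi|}$ if $\phi\in L$, and at most $2^{-2|\phi|}$ otherwise.
\textup{(b)} Deciding which of two sampling circuits has the larger output entropy, given that the entropies differ by at least $1$, is in $\SZK$.
\end{lmm}

\section{Results}

\subsection{Complexities of strings}

As in \cite{MV}, we compare a structured family of samples with a random one. The new observation is that, for typical members of such a family, the complexity of anything computed from the sample depends only on the joint distribution of two members.

\begin{thr}
\label{thr:test}
There is a constant $c$ with the following property. Let $n\ge2$ and let $k_1,\dots,k_n$ be positive integers with sum $k$. Let $A$ be a test that makes at most $m\ge1$ queries, whatever the answers, on samples with $|x_i|=5k$ and $|y_i|=k_i$. Put
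\[
\Delta=c\,\big(\K(A,k_1,\dots,k_n)+\log km\big).
\]
Then there are such a sample $S$, with $\I(S;\ch)\le\Delta$ and $|\K(y_i|x_i)-k_i|\le\Delta$ for all $i$, and answers within $\Delta$ of the true values, for which one of the following holds:
\begin{itemize}
\item $\R(S)\le\max_ik_i+\Delta$ and $A$ rejects;
\item $\R(S)\ge\sum_ik_i-\Delta$ and $A$ accepts.
\end{itemize}
\end{thr}

\begin{proof}
Let $a=\K(A,k_1,\dots,k_n)+\log km$ and $N=2^{6k}$. Let $\mu$ be uniform on the samples in which $|y_i|=k_i$ and $x_i$ is the $k$-bit numeral of $i$ followed by any $4k$ bits. For a function $w$ on these samples put
\[
P_w(S)=\mu\{S':w(S')=w(S)\}+1/N.
\]

\emph{The answers.} Pad $A$ so that it makes exactly $m$ queries, and then also asks for each $\K(y_i|x_i)$ and for $\K(S|\emptyset)$. We define the answers for all samples at once, by induction. When the first $j-1$ answers are defined, the $j$th query is $\K(u_j(S)|v_j(S))$ for some functions $u_j$ and $v_j$. We answer it with
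\[
\big\lceil\log P_{v_j}(S)-\log P_{(u_j,v_j)}(S)\big\rceil.
\]
Let $\cW$ consist of the $d=2(m+n+1)$ functions $v_j$ and $(u_j,v_j)$. Since $A$ always halts, these functions and the verdict of $A$ are total, and each has complexity $O(a)$.

\emph{Two random lists.} An \emph{independent list} consists of $N$ independent samples from $\mu$. For a \emph{planted list}, first choose an independent uniform $k_i$-bit string $\sigma(x)$ for every possible $i$th input $x$. Then form each of the $N$ entries by choosing fresh uniform inputs and a fresh uniform string $p$ of length $\max_ik_i$, and setting
\[
y_i=\sigma(x_i)\oplus(\text{the first $k_i$ bits of }p).
\]
In both lists every entry has distribution $\mu$. Two entries of a planted list have independent uniform labels whenever they share at most one input. Indeed, the labels of a shared input are masked by the two strings $p$, and every other label is masked by its own value of $\sigma$. They share two or more inputs with probability at most $n^22^{-8k}\le1/N$.

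For an entry $S$ of a list, let $Q_w(S)$ be the fraction of entries $S'$ with $w(S')=w(S)$. Since $1/P_w\le N$, a random entry of a random list of either kind satisfies
\[
\E\,\frac{Q_w(S)}{P_w(S)}\le\E\,\frac{1/N+\mu\{S':w(S')=w(S)\}}{P_w(S)}+N\cdot\frac1N=2.
\]
Call an entry \emph{typical} if $Q_w(S)\le16d\,P_w(S)$ for all $w\in\cW$. By Markov's inequality, a random entry is typical with probability at least $7/8$.

Call an entry \emph{misjudged} if the list is planted and $A$ rejects it, or if the list is independent and $A$ accepts it. For at least one of the two kinds of list, a random entry is misjudged with probability at least $1/2$. Fix that kind. If it is the independent kind, we also require that no function fits more than $6\cdot2^{-k}N$ entries. By the Chernoff bound and a union bound over functions, this requirement fails with probability at most $2^{k2^{4k}}2^{-6\cdot2^{5k}}\le1/8$.

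So there is a list of the fixed kind, meeting the requirement if it applies, in which at least a quarter of the entries are typical and misjudged. Take the first such list, together with its $\sigma$ if it is planted. It is found by exhaustive search, so it has complexity $O(a)$.

\emph{The sample.} We have $\sum_z2^{-\K(z|\ch)}\le1$. Hence at most $1/8$ of the entries have $2^{-\K(w(S)|\ch)}>8d\,Q_w(S)$ for some $w\in\cW$. If the list is independent, less than $1/16$ of the entries have $\R(S)\le k-7$. Let $S$ be a typical misjudged entry outside these exceptions. If the list is planted, then $\sigma$ and $p$ give $\R(S)\le\max_ik_i+O(a)$. If it is independent, then $\R(S)>k-7$.

For each $w\in\cW$, the choice of $S$ gives $\K(w(S)|\ch)\ge-\log P_w(S)-O(a)$. Conversely, $w(S)$ can be described by its Shannon--Fano code under $\mu$, or by the position of $S$ in the list. The shorter description gives $\K(w(S))\le-\log P_w(S)+O(a)$. So both complexities equal $-\log P_w(S)+O(a)$, which is at most $6k+O(a)$. By the chain rule all our answers are within $O(a)$ of the truth, and the last query shows $\I(S;\ch)=O(a)$. Finally, our answer to $\K(y_i|x_i)$ is $k_i+O(1)$.
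\end{proof}

\subsection{Repetition}

Let $(w,x,y)$ be a random triple with finite support, where $w$ is a center and $(x,y)$ is an example. We form a sample of $n$ long examples as follows. Draw $t$ independent centers $w_1,\dots,w_t$. From each $w_j$ draw $n$ conditionally independent examples $(x_{ij},y_{ij})$. The \emph{$t$-fold sample} has inputs $\bar x_i=(i,x_{i1},\dots,x_{it})$ and labels $\bar y_i=(y_{i1},\dots,y_{it})$, for $i=1,\dots,n$.

\begin{lmm}
\label{lmm:rep}
Let $n\ge2$, let $J$ be a positive integer and let $\theta=2^{-J}$. Suppose that every function $f$ satisfies $\E_w\Pr[f(x)=y\mid w]^n\le\theta^n$. Then for every $t$ there is an event $\cE$ of probability at least $1-e^{-2t/J^2}$ such that every function $F$ satisfies
\[
\Pr[\,\cE\text{ holds and $F$ fits the $t$-fold sample}\,]\le(36J^2\theta)^{nt}.
\]
\end{lmm}

Passing to a norm inequality that tensorizes is an idea of Dinur and Steurer \cite{DS}. We reach that inequality by discarding a few inputs and splitting into dyadic levels, in the spirit of \cite{BL}. This costs a power of $J$ rather than a power of $\theta$.

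\begin{proof}
For a function $h$ of examples write $\Phi h(w)=\E[h(x,y)\mid w]$. Let $1_f$ be the indicator of $f(x)=y$, and let $1_D$ be the indicator of $x\in D$. The hypothesis says $\|\Phi1_f\|_n\le\theta$.

\emph{Discarding inputs.} Call a set $D$ of inputs \emph{easy} if $\|\Phi(1_D1_f)\|_n^n>(J\theta)^n\Pr[x\in D]$ for some $f$. Take a maximal family of disjoint easy sets, and let $B$ be their union. Glue their witnesses into one function $f$. Summing over the family,
\[
\theta^n\ge\|\Phi1_f\|_n^n\ge\sum_D\|\Phi(1_D1_f)\|_n^n\ge(J\theta)^n\Pr[x\in B].
\]
So $\Pr[x\in B]\le1/J$, and no set disjoint from $B$ is easy. Let $\omega(x)=\theta$ on $B$ and $\omega(x)=1$ elsewhere.

\emph{A weighted inequality.} We claim that for every $h\ge0$, with $g(x)=\sum_yh(x,y)$,
\begin{equation}
\label{eq:norm}
\|\Phi(\omega h)\|_n\le9J^2\theta\,\|g\|_n.
\end{equation}
The function $h$ is the average of $g1_f$ over a random $f$ with $\Pr[f(x)=y]=h(x,y)/g(x)$ wherever $g(x)>0$. By convexity we may therefore assume $h=g1_f$.

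Let $b(w)=\E[g(x)^n\mid w]^{1/n}$, so that $\|b\|_n=\|g\|_n$. We split $\Phi(\omega g1_f)(w)$ according to the input $x$. Inputs in $B$ contribute at most $\theta b(w)$. Inputs with $g(x)\le\theta b(w)$ also contribute at most $\theta b(w)$. Inputs with $g(x)>b(w)/\theta$ contribute at most $\theta^{n-1}b(w)\le\theta b(w)$.

The remaining inputs lie in at most $2J+1$ of the sets $D_j=\{x\notin B:2^j\le g(x)<2^{j+1}\}$, $j\in\Z$. By H\"older's inequality, the $n$th power of their contribution is at most
\[
(2J+1)^{n-1}\sum_{j\in\Z}2^{(j+1)n}\,\Phi(1_{D_j}1_f)(w)^n.
\]
No $D_j$ is easy, so the mean of this expression is at most $\big(2(2J+1)J\theta\big)^n\|g\|_n^n$. Since $3+2(2J+1)J\le9J^2$, this proves (\ref{eq:norm}).

\emph{Repeating.} Fix $F$ and $i$, and let $h$ be the indicator of $F(\bar x_i)=\bar y_i$, viewed as a function of $t$ examples. Obtain $h_j$ from $h$ by applying $\Phi(\omega\,\cdot)$ in the first $j$ coordinates and summing over the label in each of the others. Thus $h_j$ is a function of $w_1,\dots,w_j$ and $x_{i,j+1},\dots,x_{it}$, and $h_0\le1$. Applying (\ref{eq:norm}) in coordinate $j$, with the other variables fixed, gives $\|h_j\|_n\le9J^2\theta\|h_{j-1}\|_n$. So $\|h_t\|_n\le(9J^2\theta)^t$.

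Let $Z$ be the number of pairs $(i,j)$ with $x_{ij}\in B$. Given the centers, the $n$ long examples are independent. So the conditional mean of $\theta^Z\cdot1_{F\text{ fits}}$ is the product of the $n$ functions $h_t$, one for each $i$. H\"older's inequality gives
\[
\E\big[\theta^Z\cdot1_{F\text{ fits}}\big]\le(9J^2\theta)^{nt}.
\]
The variable $Z$ is a sum of $t$ independent variables in $[0,n]$, each with mean at most $n/J$. By Hoeffding's inequality the event $\cE=\{Z\le2nt/J\}$ has probability at least $1-e^{-2t/J^2}$. On this event $\theta^Z\ge4^{-nt}$, and the lemma follows.
\end{proof}

\subsection{Hard samples}

The next two lemmas are the theorem of H\aa stad \cite{Has} and the 2-to-2 games theorem, in forms that apply to samplers. We include proofs because $\NP$-hardness alone does not imply these forms. The arguments are those of \cite{Has} and \cite{KMS17,DKKMS,BKS}, arranged so that the instance need not be regular.

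\begin{lmm}
\label{lmm:lin}
For $L\in\NEXP$ and $\varepsilon>0$ there is a sampler of equations $z_1+z_2+z_3=b$ over $\F_2$, whose three variables come from three disjoint sets, with the following property. If $\phi\in L$, some assignment violates the equation with probability at most $\varepsilon$. If $\phi\notin L$, every assignment violates it with probability at least $1/4$.
\end{lmm}

\begin{proof}
We may assume that $\varepsilon\le1/2$ is a power of two. Apply Lemma~\ref{lmm:raz} to the clause--variable game of Lemma~\ref{lmm:pcp}. This gives a sampler of question pairs $(u,v)$, each with a map $\pi$ between answer sets of constant size. The players win if $\pi$ sends the answer to $u$ to the answer to $v$. The value is $1$ if $\phi\in L$, and at most $\varepsilon$ otherwise.

Choose a uniform bit $b$, and uniform $\F_2$-valued functions $g$ and $h$ on the answers to $v$ and to $u$, respectively. Choose a function $\nu$ on the answers to $u$ whose values are independently $1$ with probability $\varepsilon$. Output the equation with right side $b$ and variables
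\[
z_1=(1,v,g),\qquad z_2=(2,u,h),\qquad z_3=(3,u,\,g\circ\pi+h+\nu+b).
\]
If $\phi\in L$, evaluate each function at the winning answer. This violates the equation with probability $\varepsilon$.

Let $\phi\notin L$, and write an assignment as $\pm1$-valued functions $A_v,B_u,C_u$. The probability that it satisfies the equation minus the probability that it violates it is
\[
\E\sum_{|\alpha|\text{ odd}}\hat A_v(\pi_2\alpha)\hat B_u(\alpha)\hat C_u(\alpha)(1-2\varepsilon)^{|\alpha|},
\]
where $\pi_2\alpha$ is the set of answers with an odd number of preimages in $\alpha$. By Cauchy--Schwarz and $(1-2\varepsilon)^{2s}\le1/(4\varepsilon s)$, its square is at most
\[
\frac1{4\varepsilon}\,\E\sum_{|\alpha|\text{ odd}}\hat A_v(\pi_2\alpha)^2\,\hat C_u(\alpha)^2/|\alpha|.
\]
The players win with probability at least this last expectation if they draw sets with probabilities $\hat C_u^2$ and $\hat A_v^2$ and answer with random elements of them. So the square is at most $1/4$.
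\end{proof}

\begin{lmm}
\label{lmm:two}
For $L\in\NEXP$ and $\delta>0$ there are a space $G=\F_2^\ell$ and a two-stage sampler with items $(v,c,a)$, where $v$ is a string and $c,a\in G$, with the following property. A labeling $\tau$ assigns elements of $G$ to the centers $w$ and to the strings $v$. It satisfies an item of $w$ if $\tau(v)+c\in\{\tau(w),\tau(w)+a\}$.
\begin{itemize}
\item If $\phi\in L$, some labeling satisfies all items of the center with probability at least $1-\delta$.
\item If $\phi\notin L$, every labeling satisfies a random item with probability at most $\delta$.
\end{itemize}
\end{lmm}

\begin{proof}
Let $\eta=\delta^2/48$ and take $r$ and $\alpha$ from Lemma~\ref{lmm:exp}. Choose $\ell$ with $2^{-\ell}\le\eta$ and $2^{r-\ell}\le\alpha/2$. Let $N\ge\ell$ be a large constant, and use Lemma~\ref{lmm:lin} with $\varepsilon=\delta/N$. Below, $o(1)$ tends to zero as $N\to\infty$, uniformly in $\phi$ and the labeling.

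\emph{The sampler.} Let $U$ be a tuple of $N$ independently sampled equations. Let $\cA_U\subseteq\F_2^{3N}$ be the product of their solution planes, and let $\cM_U$ be the space of affine maps from $\cA_U$ to $G$. Using the first two variables of each equation and the constant $1$ as coordinates, $\cM_U$ is the space of linear maps from $\F_2^{2N+1}$ to $G$. Each $M\in\cM_U$ can also be written as
\[
c+\sum_{j=1}^N(a_{j1}z_{j1}+a_{j2}z_{j2}+a_{j3}z_{j3}),
\]
where each triple of coefficients is determined up to adding one element of $G$ to all three. Choose each triple with the fewest nonzero entries, breaking ties lexicographically. If some choice has at most one nonzero entry, then it is the one chosen. Let $c(M)$ be the resulting constant term. Let $v(M)$ list the nonzero terms, each by its position, variable name and coefficient.

A center is a pair $(U,M)$ with $M$ uniform in $\cM_U$. To draw an item, choose a uniform $a\in G$ and a uniform affine function $\lambda:\cA_U\to\F_2$, put $M'=M+a\lambda$, and output $(v(M'),c(M'),a)$.

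If $\phi\in L$, take the assignment $\sigma$ of Lemma~\ref{lmm:lin}, and let $\tau(v)$ be the sum of the terms of $v$ under $\sigma$. With probability at least $1-\delta$, $\sigma$ satisfies all of $U$. In that case put $\tau(w)=M(\sigma)$. Every item then has $\tau(v)+c=M(\sigma)+a\lambda(\sigma)$, so it is satisfied.

\emph{Reduction to heavy cosets.} Let $\phi\notin L$ and fix $\tau$. Put $F(M)=\tau(v(M))+c(M)$ and $Z=\{M\in\cM_U:F(M)=0\}$. For a constant $e\in G$ we have $F(M+e)=F(M)+e$, so $Z$ contains exactly one element of each coset of the constants. Let $\Gamma$ be the operator that averages over $M+a\lambda$. Replacing $\lambda$ by $\lambda+1$ adds $a$ to $F(M')$. So a random item is satisfied with probability at most
\begin{equation}
\label{eq:sat}
2\,\E_{U,M}\max_{e\in G}\Gamma1_{Z+e}(M)\le2\,\E_U\Big(\sum_{e\in G}\|\Gamma1_{Z+e}\|_2^2\Big)^{1/2}=2^{1+\ell/2}\,\E_U\|\Gamma1_Z\|_2.
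\end{equation}

For $W\le G$ of codimension at most $r$, let $\cM_U^W$ consist of the maps with values in $W$. Put $\kappa=\alpha2^{-r\ell-1}$. Call a coset $M+\cM_U^W$ \emph{heavy} if some character $\chi$ of $\cM_U^W$, nontrivial on the constants $W$, has
\[
\big|\E_{B\in\cM_U^W}1_Z(M+B)\chi(B)\big|\ge\kappa.
\]
Let $p_W$ be the probability, over the center, that $M+\cM_U^W$ is heavy. Let $Z'$ be $Z$ with all heavy cosets removed, for all such $W$.

We check that $Z'$ has density at most $\alpha$ in every $r$-restriction. Such a restriction has the form $M+\mathcal B$, where $\mathcal B$ has index at most $2^{r\ell}$ in some $\cM_U^W$. If $M+\cM_U^W$ is heavy, the density is zero. Otherwise, write the density of $Z$ in $M+\mathcal B$ as the sum of the coefficients $\E_B1_Z(M+B)\chi(B)$ over the characters $\chi$ of $\cM_U^W$ that are trivial on $\mathcal B$. Those that are also trivial on $W$ sum to the density of $Z$ in $M+\mathcal B+W$, which is at most $1/|W|\le\alpha/2$. The others contribute at most $2^{r\ell}\kappa=\alpha/2$.

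The eigenvalue of $\Gamma$ at a character of matrix rank $s$ is $2^{-s}\in[0,1]$. The map $a\lambda$ is zero with probability at most $2\eta$, and is otherwise uniform of rank one. So Lemma~\ref{lmm:exp} gives
\[
\|\Gamma1_{Z'}\|_2^2\le\langle1_{Z'},\Gamma1_{Z'}\rangle\le3\eta\,2^{-\ell}.
\]
By the triangle inequality, (\ref{eq:sat}) is at most $\delta/2+2^{1+\ell/2}(\sum_Wp_W)^{1/2}$. It remains to prove $p_W=o(1)$ for each $W$.

\emph{A second experiment.} Let $\beta=N^{-2/3}$. Form $V$ from $U$ by \emph{cutting} each position independently with probability $\beta$, which replaces its equation by a uniformly chosen one of its three variables. Let $\cA_V$ be the corresponding projection of $\cA_U$. Let $\cM_V\subseteq\cM_U$ be the space of affine maps on $\cA_V$, and draw $M$ uniformly from $\cM_V$.

Given $U$, the constant term of $M$ is uniform and independent of its $N$ pairs of coefficients. These pairs are independent, and each is uniform on $G^2$ unless its position is cut. So the $\chi^2$-divergence of $M$ from the uniform distribution is at most $(1+\beta^24^\ell)^N-1=o(1)$. Thus $(U,M)$ is within statistical distance $o(1)$ of a true center. Also, by our choice of triples, the restriction of $F$ to $\cM_V$ depends only on $V$.

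Fix $W$, and fix a witness $\chi$ for each heavy coset. Let $\psi(M)$ be zero off the heavy cosets. On each heavy coset let it be the translate of $\pm\chi$ that correlates positively with $1_Z$. For a true center $\E[1_Z(M)\psi(M)]\ge\kappa p_W$, so in the second experiment this mean is at least $\kappa p_W-o(1)$.

Let $\bar M$ be $M$ modulo $W$, and consider two players. The first sees $(U,\bar M)$, and so knows whether the coset is heavy and knows its witness $\chi$. The second sees $(V,\bar M)$, and so knows the restriction $g$ of $1_Z$ to the coset $M+\cM_V^W$. He draws a character $\chi'$ of $\cM_V^W$ with probability $\hat g(\chi')^2$. These probabilities sum to at most $1$.

Given $(U,V,\bar M)$, the map $M$ is uniform on this last coset. If the first player's coset is heavy, the conditional mean of $1_Z\psi$ is therefore $\pm\hat g(\chi|_{\cM_V^W})$. By Cauchy--Schwarz, with probability at least $\kappa^2p_W^2-o(1)$ the first player's coset is heavy and $\chi'$ is the restriction of $\chi$.

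In that event both players find the same first constant $e\in W$ at which their characters equal $-1$. The map $\lambda\mapsto\chi(e\lambda)$ is a character on the affine functions that sends $1$ to $-1$. So it equals $(-1)^{\lambda(z)}$ for a unique $z\in\cA_U$, which the first player outputs. The same rule applied to $\chi'$ gives the second player the projection of $z$ to $\cA_V$.

\emph{The players rarely agree.} Write $\bar M$ in the coordinates of $\cA_V$, with two coefficients for each uncut position and one for each cut position. Call a position \emph{blank} if it is cut and its coefficient is zero modulo $W$. Positions are blank independently, each with probability at least $\beta2^{-\ell}$.

Condition on the set of blank positions, the constant term of $\bar M$, and all data at the other positions. At each blank position the first player now receives an independent equation and outputs a solution of it. The second receives one of its variables and outputs a value. They receive nothing else. By Lemma~\ref{lmm:lin}, in one such game they agree with probability at most $11/12$. By Lemma~\ref{lmm:raz}, for an absolute constant $c<1$, they agree at all blank positions with probability at most
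\[
\E\,c^{\#\text{blank}}\le\big(1-(1-c)\beta2^{-\ell}\big)^N=o(1).
\]
Hence $p_W=o(1)$.
\end{proof}

We now turn items into examples. The test of \cite{MNT} is passed by an honest function only with small probability. We run it on many copies of the label set, so that one of the copies almost always succeeds and naming that copy is cheap.

\begin{lmm}
\label{lmm:star}
For $n\ge2$ there is $C\ge1$ such that, for $L\in\NEXP$ and every large power of two $q$, there is a two-stage sampler of examples $(x,y)$, with $y\in\Z_q$, with the following property.
\begin{itemize}
\item If $\phi\in L$, there is a list of at most $q(\log q)^C$ functions such that, with probability at least $1-2/\log q$, one of them fits all of $n$ examples drawn from a random center.
\item If $\phi\notin L$, every function $f$ satisfies $\E\Pr[f(x)=y\mid\text{center}]^n\le(C/q)^n$.
\end{itemize}
\end{lmm}

\begin{proof}
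Let $\rho$ be a power of two with $1/(2n\log q)<\rho\le1/(n\log q)$, and let $m=\lceil(2/\rho)^n\ln\log q\rceil$. Take $d$ and $\xi$ from Lemma~\ref{lmm:mnt}. Apply Lemma~\ref{lmm:two} with $\delta=\min\{1/\log q,\ \xi^2q^{-n}/(4d)\}$, and put $\Lambda=G\times\{1,\dots,m\}$.

A new center is a pair $(w,g)$, where $w$ is an old center and $g\in\Z_q^\Lambda$ is uniform. To draw an example, draw an item $(v,c,a)$ of $w$, uniform bits $s_1,\dots,s_m$, a $\rho$-copy $g'$ of $g$, and a uniform label $y\in\Z_q$. Define a permutation $\pi$ of $\Lambda$ and the input $x$ by
\[
\pi(e,j)=(e+c+s_ja,\ j),\qquad x=(v,\ g'\circ\pi+y),
\]
where $y$ is added to every coordinate.

Let $\phi\in L$, and let $\tau$ be the labeling of Lemma~\ref{lmm:two}. The list consists of the $mq$ functions
\[
f_{j,z}(v,h)=h(\tau(v),j)-z,\qquad 1\le j\le m,\quad z\in\Z_q.
\]
Suppose $\tau$ satisfies all items of $w$, and fix the $n$ items drawn. For each example and each $j$, with probability at least $\rho/2$ we have $\pi(\tau(v),j)=(\tau(w),j)$ and $g'$ keeps this coordinate. These events are independent. So, except with probability $(1-(\rho/2)^n)^m\le1/\log q$, some $j$ works for all $n$ examples. Then $f_{j,z}$ fits them, with $z=g(\tau(w),j)$.

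Let $\phi\notin L$, and fix $f$, which we may assume has values in $\Z_q$. Put
\[
A_v(h)=\Pr_y[f(v,h+y)=y],\qquad \bar A_w(g)=\E[A_v(g\circ\pi)\mid w].
\]
Both functions have mean $1/q$, and $\Pr[f(x)=y\mid w,g]=T_\rho\bar A_w(g)$.

Call $w$ \emph{bad} if $\Inf_i^{\le d}(\bar A_w)>\xi$ for some $i\in\Lambda$, and label such a $w$ by the $G$-part of $i$. By convexity, $\Inf^{\le d}_{\pi^{-1}(i)}(A_v)\ge\xi/2$ with conditional probability at least $\xi/2$. Each $A_v$ has at most $2d/\xi$ coordinates with influence this large. Label $v$ by the $G$-part of a random one, if there is any. This labeling satisfies a random item with probability at least $\Pr[w\text{ is bad}]\cdot\xi^2/(4d)$. So $w$ is bad with probability at most $q^{-n}$. Applying Lemma~\ref{lmm:mnt} to the other $w$, we get
\[
\E\Pr[f(x)=y\mid w,g]^n\le(C_n+1)q^{-n}.\qedhere
\]
\end{proof}

\subsection{The threshold}

\begin{thr}
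\label{thr:main}
Fix $n\ge2$ and $\gamma\ge1$, and let $L$ be decidable.
\begin{enumerate}
\item If $\gamma<n$, then $L$ is $(n,\gamma)$-reducible to regression if and only if $L\in\NEXP$.
\item If $\gamma\ge n$, then $L$ is $(n,\gamma)$-reducible to regression if and only if $L\in\SZK$.
\end{enumerate}
\end{thr}

\begin{proof}
Write $s=|\phi|$. Both upper bounds use an argument from \cite{SS,AHT}: the first counterexample of length $s$ to a decidable statement has complexity $O(\log s)$.

\emph{$\NEXP$ reduces when $\gamma<n$.} Let $L\in\NEXP$, and let $q$ be a large constant power of two. The reduction outputs the $t$-fold sample of the sampler in Lemma~\ref{lmm:star}, with $t=s\log^2q$. The constants in the terms $O(\log\log q)$ below depend only on $n$.

Let $\phi\in L$. A list as in Lemma~\ref{lmm:star} can be found from $\phi$ by exhaustive search, since only finitely many inputs occur. By Hoeffding's inequality, except with probability $e^{-2s}$, at most $3t/\log q$ centers have examples that no function on the list fits. For each of these centers write down its $n$ labels. For each other center write down the index of a function that fits its examples. Use one more bit per center to tell the two cases apart. This record and $\phi$ describe a function that fits $S$, and we make it total by giving it a default value elsewhere. So for large $s$,
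\begin{equation}
\label{eq:yes}
\R(S)\le t\,(\log q+O(\log\log q)).
\end{equation}
Let $k$ be this bound, with the coefficient of $t$ rounded up to an integer.

Let $\phi\notin L$. Lemma~\ref{lmm:rep} applies with $J=\log q-\lceil\log C\rceil$. Take a union bound over the functions of complexity at most $nt(J-\log(36J^2))-t$. Except with probability $e^{-2s}+2^{-t}$, none of them fits $S$, so
\begin{equation}
\label{eq:no}
\R(S)\ge nt\,(\log q-O(\log\log q)).
\end{equation}
Since $\gamma<n$, this exceeds $\gamma k+s$ when $q$ is large enough.

\emph{Reducible languages are in $\NEXP$.} Fix a reduction of $L$, with any $\gamma\ge1$. Let $L'$ be the set of $\phi$ for which some list of $2^k$ functions contains, with probability at least $1/2$, a function that fits $S$. Only inputs and labels of polynomial length matter. So we can guess the tables of the functions and try all random strings, and $L'\in\NEXP$.

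Every long $\phi\in L$ is in $L'$, by listing the functions of complexity at most $k$. Suppose $L'\setminus L$ has an element of length $s$. The first such $\phi$, and its first list, are computable from $s$. For this $\phi$ we have $\R(S)\le k+O(\log s)$ with probability at least $1/2$, which is impossible for large $s$. So $L$ and $L'$ differ on finitely many strings.

\emph{$\SZK$ reduces for every $\gamma$.} Let $C_0$ and $C_1$ be the circuits of Lemma~\ref{lmm:szk}(a). Put $k=2s$ and $t=\lceil2\gamma+3\rceil s$. Choose a uniform label $y_1=b_1\dots b_t$, and let $x_1$ consist of the tag $1$ and independent outputs of $C_{b_1},\dots,C_{b_t}$. The other examples have inputs $2,\dots,n$ and empty labels.

If $\phi\in L$, the maximum likelihood decoder fits $S$ except with probability $t2^{-2s}$. Its complexity is at most $s+O(\log s)\le k$. If $\phi\notin L$, then $(x_1,y_1)$ is within distance $t2^{-2s}$ of a pair in which $y_1$ is uniform and independent of $x_1$. So $\R(S)>t-2s\ge\gamma k+s$, except with probability $(t+1)2^{-2s}$.

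\emph{Reducible languages are in $\SZK$ when $\gamma\ge n$.} Let $(X_i,Y_i)$ be the $i$th example output by the reduction, and put $h(\phi)=\sum_iH(Y_i|X_i)$. For $\phi\in L$, Kraft's inequality gives $H(Y_i|X_i)\le\E\,\K(Y_i|X_i)\le k+O(1)$, because the error event contributes only $2^{-s}s^{O(1)}$. So $h(\phi)\le nk+O(1)$.

We claim that $h(\phi)\ge nk+s/2-1$ for all long $\phi\notin L$. Let $\tilde h$ be a computable rational approximation to $h$ within $1$. If the claim fails at length $s$, let $\phi$ be the first string of that length outside $L$ with $\tilde h(\phi)\le nk+s/2$. Then $\K(\phi)=O(\log s)$.

Describe a function that fits $S$ by three things: $\phi$, the Shannon--Fano codewords of the $y_i$ given the $x_i$, and, for each two inputs, a position where they differ together with their symbols there. The function uses these positions to determine $i$, and then decodes the $i$th codeword. The codes are finite and computable from $\phi$, so the function can be made total. Hence
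\[
\E\,\R(S)\le h(\phi)+O(\log s)\le nk+s/2+O(\log s).
\]
But the reduction guarantees $\E\,\R(S)\ge(1-2^{-s})(nk+s)$. This is a contradiction for large $s$, which proves the claim.

Now form two circuits. The first samples the pairs $(X_i,Y_i)$ from $n$ independent runs of the reduction. The second samples only the $X_i$ from $n$ independent runs, and appends $nk+\lceil s/4\rceil$ uniform bits. For long $\phi$ their entropies differ by at least $1$, and the second is larger exactly when $\phi\in L$. By Lemma~\ref{lmm:szk}(b), $L\in\SZK$.
\end{proof}

For $L\in\NP$, drawing a center and $n$ examples in Lemma~\ref{lmm:star} takes only $O(\log|\phi|)$ random bits. This is because it uses a constant number of clauses from Lemma~\ref{lmm:pcp} and a constant number of other bits. This has two consequences. In the first, the universal machine is assumed to simulate other machines with polynomial overhead.

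\begin{cor}
Fix $n\ge2$ and $1\le\gamma<n$. Given $k$ and a sample $S$ of $n$ examples, it is $\NP$-hard under randomized reductions to distinguish the case that a polynomial-time program of length at most $k$ fits $S$ from the case $\R(S)>\gamma k$.
\end{cor}

\begin{proof}
For $L\in\NP$, the assignment $\sigma$ of Lemma~\ref{lmm:lin} is a table of polynomial size. The functions $f_{j,z}$ are computed from it in polynomial time. In the first part of the proof of Theorem~\ref{thr:main}, put this table in the program in place of $\phi$, and let $s\ge|\phi|$ be a polynomial bound on its size. The bounds (\ref{eq:yes}) and (\ref{eq:no}) are unchanged.
\end{proof}

\begin{thr}
For fixed $n\ge2$ and $1\le\gamma<n$, it is $\NP$-hard to approximate the cost of computation broadcast to $n$ users within a factor $\gamma$, given the table of the distribution.
\end{thr}

\begin{proof}
Let $L$ be $\NP$-complete, and let $(X_i,Y_i)_{i=1}^n$ be $n$ examples drawn from one center in Lemma~\ref{lmm:star}. The table of their distribution can be computed in deterministic polynomial time.

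If $\phi\in L$, broadcast the record used for (\ref{eq:yes}). The error tends to zero with the number $t$ of copies, so the cost is at most $\log q+O(\log\log q)$.

If $\phi\notin L$, each message fixes the $n$ decoding functions, and so fixes one function on the inputs of the $t$-fold sample. By Lemma~\ref{lmm:rep}, with $J=\log q-\lceil\log C\rceil$, a code that sends $b$ bits per copy succeeds with probability at most
\[
e^{-2t/J^2}+2^{bt}\,(36J^22^{-J})^{nt}.
\]
So the cost is at least $n(\log q-O(\log\log q))$. The ratio of the two bounds exceeds $\gamma$ when $q$ is large enough.
\end{proof}

\end{document}
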